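\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbb{I}_{\{#1\}}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{A Sharp Threshold for Environment-Induced Cooperation in Stateless Softmax Q-Learning on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A changing environment can mislead a $Q$-learner without ever changing which action is better, because only the value of the chosen action is updated. We determine how far this effect can go for stateless softmax $Q$-learning with learning rate $\alpha$ and inverse temperature $\beta\geq1$. Payoffs lie in $[0,1]$, defection beats cooperation by at least $c$ in every round, and the payoff matrix may otherwise depend arbitrarily on the past. If $\alpha\beta^2$ is small, then on every graph the long-run cooperation frequency is almost surely at most $(1+O(\alpha\beta^2))/(1+e^{\beta c})$. For fixed $\kappa=\alpha\beta^2$ and $\beta\to\infty$, we compute the exact exponential rate of the largest frequency that an adaptive environment can induce in a chosen agent. This frequency tends to zero below an explicit threshold $\kappa^*(c)$ and to one above it. The threshold is finite exactly when $c<1/3$. In the same limit, the graph governs how many agents can be affected. On a complete graph, no environment sustains more than $O(1+\kappa)$ cooperators plus an exponentially small fraction of the population. In contrast, for each $k$, if $c$ is small enough and $\kappa$ large enough, rare random shocks sustain a positive fraction on every $k$-regular graph. For suitable parameters, the same payoff rule therefore almost surely saves a common resource on every $k$-regular graph and depletes it on large complete graphs.
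\end{abstract}

\section{Introduction}

In $Q$-learning, an agent revises the value of the action it has just played and leaves its other values unchanged~\cite{watkins}. An action that was last tried in bad times may then be avoided long after conditions improve. This is the hot-stove effect~\cite{dm,denrell}. It is especially relevant to multi-agent reinforcement learning in a shared environment, where the rewards of all actions can rise and fall together.

Evolutionary game theory describes such environments by coupling strategy frequencies to a resource~\cite{weitz,tilman}. Replicator dynamics respond only to payoff differences, so they eliminate cooperation whenever defection is strictly dominant at every resource level. Other dynamics can preserve dominated strategies~\cite{hs}. Replicator-type models of $Q$-learning correspond to variants that equalize the update rates of the actions~\cite{lc,kt}, and so they do not settle the matter for the original algorithm. Nisan and Zerah identified a broad class of learners that avoid dominated actions against every adversary, but their results do not cover $Q$-learning~\cite{nz}.

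The closest work on the original algorithm concerns fixed games. Waltman and Kaymak~\cite{wk} and Dolgopolov~\cite{dolgopolov} showed that stateless logit $Q$-learners can cooperate when exploration is rare and the learning rate is large enough. Banchio and Mantegazza traced cooperation between $\varepsilon$-greedy learners to the persistence of rarely updated values, and showed that equal update rates remove it~\cite{bm}. Goll, Heitzig, and Barfuss found long cooperative transients under softmax exploration~\cite{goll}. Reward-poisoning attacks also steer $Q$-learners~\cite{zhang}, but they are allowed to change the ranking of actions, which our environments cannot do.

For large populations, the evolution of $Q$-values has been approximated by transport equations, both with and without a graph~\cite{hu19,hu22,chu}. Wang, Hua, and Liu added environmental feedback to this approach~\cite{whl}. The degree cancels from their mean-field system, so its predictions are the same on every graph. They support the system by simulations and caution that it may be less accurate on sparse networks. Two questions remain. How much cooperation can a changing environment extract from the actual stochastic learners when cooperation never pays? Does the answer depend on the graph, as it does under imitation~\cite{ohtsuki}?

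We answer both without a closure assumption. The controlling parameter is $\kappa=\alpha\beta^2$. Reversing the order of an agent's two values requires a fluctuation of probability $e^{-\Theta(1/(\alpha\beta))}$, whereas a reversal can be preserved for $e^{\Theta(\beta)}$ rounds. The two exponents balance when $\kappa$ is of order one.

For payoffs in $[0,1]$ and a dominance margin $c$, the contributions are the following.
\begin{enumerate}
\item For $\beta\geq1$ and small $\kappa$, no graph and no environment raises cooperation above the logit value $1/(1+e^{\beta c})$ by more than a factor $1+O(\kappa)$ (Theorem~\ref{thm:logit}).

\item For fixed $\kappa$ and $\beta\to\infty$, we find the exact exponent of the cooperation that an adaptive environment can induce in a chosen agent. We also find the threshold $\kappa^*(c)$ at which this cooperation jumps from zero to one (Theorem~\ref{thm:sharp}).

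\item In the same limit, a well-mixed population supports only $O(1+\kappa)$ cooperators, up to an exponentially small fraction (Theorem~\ref{thm:mixed}). For small $c$ and large $\kappa$, rare shocks sustain a positive fraction on sparse regular graphs (Theorem~\ref{thm:sparse}). The graph alone can thus decide the fate of the resource (Corollary~\ref{cor:fate}).
\end{enumerate}
The upper bounds cover every resource-dependent payoff map of the form used in~\cite{whl} that has this dominance margin. The lower bounds use payoffs that also depend on the history or on external shocks.

Section II gives the model and the drift estimates. Section III proves the theorems, and Section IV discusses their scope.

\section{Models and Methods}

\subsection{Stateless $Q$-Learning on Graphs}

We use the learning rule of~\cite{whl}. There are $N$ agents on a finite undirected graph without isolated nodes. Agent $i$ holds values $q_i(C,t),q_i(D,t)\in[0,1]$ for cooperation and defection, with arbitrary initial values. Given the past, the agents draw their actions $A_i(t)$ independently, and agent $i$ cooperates with probability
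\begin{equation*}
x_i(t)=\frac{e^{\beta q_i(C,t)}}{e^{\beta q_i(C,t)}+e^{\beta q_i(D,t)}}.
\end{equation*}
Its reward $r_i(t)$ is the average of $[R(t)]_{A_i(t),A_j(t)}$ over its neighbors $j$, where $R(t)$ is a common payoff matrix. The update is
\begin{equation*}
q_i(a,t+1)=q_i(a,t)+\alpha\,\ind{A_i(t)=a}\big(r_i(t)-q_i(a,t)\big).
\end{equation*}
Throughout, $0<\alpha\leq1$, $\beta\geq1$, and
\begin{equation*}
\eta:=\alpha\beta,\qquad \kappa:=\alpha\beta^2,\qquad \bar x:=\frac1N\sum_i x_i.
\end{equation*}

\subsection{Environmental Dynamics}

An \emph{environment} is any rule that selects $R(t)$ from the history and from additional randomness, before the actions of round $t$ are drawn. All environments considered here satisfy the following condition.

\begin{assumption}[Dominant Defection]
\label{ass:dom}
For a fixed $c\in(0,1)$ and every $t$, the entries of $R(t)$ lie in $[0,1]$, and $[R(t)]_{D,a}\geq[R(t)]_{C,a}+c$ for $a\in\{C,D\}$.
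\end{assumption}

In~\cite{whl}, $R(t)$ is a function of a resource level $n(t)$. With linear feedback, this level follows
\begin{equation}
\begin{aligned}
n(t+1)&=n(t)+\epsilon^{-1}n(t)\big(1-n(t)\big)f(t),\\
f(t)&=(1+\theta)\bar x(t)-1,
\end{aligned}
\label{eq:resource}
\end{equation}
projected onto $[0,1]$. Only Corollary~\ref{cor:fate} uses this particular law.

\subsection{Drift of a Single Agent}

Fix an agent and write $q_C,q_D$ for its values. Put $y=\beta(q_C-q_D)$, so that $x=1/(1+e^{-y})$. Let $r_C,r_D$ be the rewards that its two actions would earn in the current round, and let $d_a=r_a-q_a$.

The symbol $\Delta$ denotes a one-round increment. In one-round estimates, $\E$ averages over the agent's own action, given the past, $R(t)$, and the actions of the other agents. The scaled increment $\xi=\Delta y/\eta$ lies in $[-1,1]$, and
\begin{equation}
\E\xi=xd_C-(1-x)d_D,\qquad d_D-d_C\geq c+y/\beta.
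\label{eq:basic}
\end{equation}

We write $\av{\cdot}$ for a long-run time average. It is taken along an arbitrary sequence of horizons on which the finitely many averages in use converge, so our bounds control upper and lower limits. By the martingale strong law, almost surely $\av{x}$ equals the frequency of $C$, and
\begin{equation}
\av{\E\Delta\Psi}=0
\label{eq:balance}
\end{equation}
for any given bounded function $\Psi$ of the values.

The letter $K$ denotes positive constants that depend only on $c$. Set
\begin{equation*}
y_1=c/4,\qquad p_1=c/8,\qquad h=p_1y_1.
\end{equation*}

\begin{lemma}[Drift near a Tie]
\label{lem:tie}
If $|y|\leq y_1$, then $\E\xi\leq-c/4$ and $\E e^{p_1\xi}\leq1-p_1^2$.
\end{lemma}

\begin{proof}
Since $|x-\frac12|\leq|y|/4$, \eqref{eq:basic} gives
\begin{equation*}
\E\xi=(x-\tfrac12)(d_C+d_D)-\tfrac12(d_D-d_C)\leq|y|-c/2.
\end{equation*}
The second claim follows from $e^s\leq1+s+s^2$ for $|s|\leq1$.
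\end{proof}

Away from a tie, the environment can move $y$ in either direction by shifting both rewards. We construct two potentials whose first-order drift there ignores such shifts. Let $s_0=\log(1+c/8)\leq y_1$, and define
\begin{gather*}
\lambda(s)=\frac{1}{e^{\max\{s,s_0\}}-1},\qquad \Lambda(y)=\int_y^\infty\lambda(s)\,\mathrm ds,\\
V^+=\beta q_D+\Lambda(y),\qquad V^-=-\beta q_C-\Lambda(-y).
\end{gather*}

\begin{lemma}[Shift-Invariant Drifts]
\label{lem:pot}
If $\eta\leq y_1$ and $y\geq-y_1$, then $|\Delta V^+|\leq K\eta$,
\begin{equation*}
\E\Delta V^+\geq(c\eta-K\eta^2)(1-x),
\end{equation*}
and $\E(\Delta V^+)^2\leq K\eta^2(1-x)$. If $\eta\leq y_1$ and $y\leq0$, then $\E\Delta V^-\geq\eta w(y)-K\eta^2x$, where
\begin{equation*}
w(y)=\begin{cases}(1-x)\lambda(-y)(c+y/\beta),&y\leq-s_0,\\ 1,&-s_0<y\leq0.\end{cases}
\end{equation*}
\end{lemma}

\begin{proof}
On $[y-1,y+1]$, both $\lambda$ and its Lipschitz constant are at most $K(1-x)$. Also, $q_D$ is updated with probability $1-x$. This gives the two size bounds and
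\begin{equation*}
\E\Delta V^+\geq\eta\big[(1-x)d_D-\lambda(y)\E\xi\big]-K\eta^2(1-x).
\end{equation*}
For $y\geq s_0$ we have $(1-x)(1+\lambda(y))=x\lambda(y)$. The bracket therefore equals $x\lambda(y)(d_D-d_C)\geq c(1-x)$. For $-y_1\leq y<s_0$ we have $\lambda(y)=8/c$, and Lemma~\ref{lem:tie} shows that the bracket is at least $1$.

In the same way,
\begin{equation*}
\E\Delta V^-\geq\eta\big[-xd_C-\lambda(-y)\E\xi\big]-K\eta^2x.
\end{equation*}
This bracket equals $(1-x)\lambda(-y)(d_D-d_C)$ for $y\leq-s_0$, and it is at least $1$ for $-s_0<y\leq0$.
\end{proof}

Let $X=\av{x\ind{y\leq0}}$ be the frequency of cooperation that is due to exploration.

\begin{lemma}[Exploratory Cooperation]
\label{lem:explore}
If $\eta$ is sufficiently small in terms of $c$, then almost surely
\begin{equation*}
X\leq\frac{1}{1+e^{\beta c-K(\kappa+\kappa^2)}},\qquad \av{(1-x)\ind{y>0}}\leq K\kappa X.
\end{equation*}
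\end{lemma}

\begin{proof}
Let $B=e^{p_1\min\{y,y_1\}/\eta}\ind{y\geq-y_1}$. Its drift is nonpositive for $y>y_1$ and at most $-p_1^2B$ for $|y|\leq y_1$. For $y<-y_1$, the drift vanishes unless $y\geq-y_1-\eta$. In that case it is at most $e^{p_1-h/\eta}$, and $x\geq1/3$. Hence \eqref{eq:balance} gives
\begin{equation}
\av{\ind{|y|\leq\eta}}\leq Ke^{-h/\eta}X.
\label{eq:ties}
\end{equation}

The functions $V^+\ind{y>0}$ and $V^-\ind{y\leq0}$ are bounded by $K\beta$, and the indicators can change only when $|y|\leq\eta$. Apply \eqref{eq:balance}, \eqref{eq:ties}, and Lemma~\ref{lem:pot} to the first function. Since $\beta=\kappa/\eta$,
\begin{equation*}
\av{(1-x)\ind{y>0}}\leq K\kappa\eta^{-2}e^{-h/\eta}X\leq K\kappa X.
\end{equation*}
For the second function, multiplication by $\beta/\eta$ gives
\begin{equation}
\av{\beta w(y)\ind{y\leq0}}\leq K\big(\kappa+\kappa^2\eta^{-3}e^{-h/\eta}\big)X\leq\omega X,
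\label{eq:w}
\end{equation}
where $\omega=K(\kappa+\kappa^2)$.

Put $b=\beta c-\omega$. If $b\leq0$, the bound $X\leq1/2$ suffices. If $b>0$, we claim that for $y\leq0$,
\begin{equation}
x-e^{-b}(1-x)\leq(1-e^{-b})\big(\beta w(y)-\omega x\big).
\label{eq:tangent}
\end{equation}
For $y>-s_0$, this follows from $\beta-\omega x\geq\beta/2\geq x$ and $x\leq1-x$. For $y\leq-s_0$, the concave function $(e^y-e^{-b})(e^{-y}-1)$ lies below its tangent $(1-e^{-b})(y+b)$ at $y=-b$. Multiplying by $(1-x)\lambda(-y)$, which is at least $x$, gives \eqref{eq:tangent}. Finally, \eqref{eq:w} and \eqref{eq:tangent} yield $X\leq e^{-b}(1-X)$.
\end{proof}

\subsection{Barriers and Outdated Values}

It remains to bound the time during which the agent ranks cooperation first. A \emph{barrier} consists of Lipschitz functions $y_\pm$ on $[0,1]$, with $y_-\leq-y_1$ and $y_+\geq y_1$, and a positive bounded Lipschitz function $p$ on $\mathbb R\times[0,1]$. Its strip, potential, and height are
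\begin{gather*}
\Sigma=\{(y,\ell):y_-(\ell)\leq y\leq y_+(\ell)\},\\
\Phi(y,\ell)=\int_y^{y_+(\ell)}p(s,\ell)\,\mathrm ds,\qquad J(\ell)=\Phi(y_-(\ell),\ell).
\end{gather*}
Along the process, the level $\ell$ is $q_D$.

\begin{lemma}[Total Cooperation]
\label{lem:barrier}
Suppose that $\E e^{-\Delta\Phi/\eta}\leq1-\delta$ whenever $(y,q_D)\in\Sigma$, where $\delta>0$. There is a constant $K'$, depending only on $c$, $\delta$, and the barrier, such that for $\eta\leq1/K'$, almost surely
\begin{equation*}
\av{x}\leq X\Big(1+K'\kappa+\frac{K'}{\eta}\max_{0\leq\ell\leq1}e^{\beta(1-c-\ell)-J(\ell)/\eta}\Big).
\end{equation*}
\end{lemma}

\begin{proof}
Let $z_a=e^{-\beta q_a}$. Exponential moments of this kind also appear in Denrell's analysis of logit learning with independent rewards~\cite{denrell}. We use the identity
\begin{equation*}
xz_C=(1-x)z_D=(e^{\beta q_C}+e^{\beta q_D})^{-1}.
\end{equation*}
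With $\psi(y)=1-e^{-\max\{y,y_1/2\}}$, define
\begin{equation*}
U=z_D\,\psi(y)\,e^{-\max\{\Phi,0\}/\eta}\,\ind{y\geq y_-(q_D)}.
\end{equation*}

Above the strip, $U=z_D-z_C$, and after one round $U$ is at most $z_D-z_C$. Thus
\begin{equation*}
\E\Delta U\leq\frac{e^{-\eta d_D}-e^{-\eta d_C}}{e^{\beta q_C}+e^{\beta q_D}}\leq-\frac{\eta c}{4}e^{-\beta q_C}.
\end{equation*}
Almost surely $C$ is played infinitely often, so eventually $q_C\leq1-c+1/\beta$.

Inside the strip, $z_D\psi(y)$ changes by a factor of at most $e^{K\eta}$. The hypothesis then gives $\E\Delta U\leq0$.

Below the strip, $U=0$. A step that makes $U$ positive starts where $y<0$ and $x\geq1/K'$. It ends at a point $(y,\ell)$ with $y\leq y_-(\ell)+K'\eta$, because $\alpha\leq\eta$. Hence
\begin{equation*}
\E\Delta U\leq K'x\max_\ell e^{-\beta\ell-J(\ell)/\eta}.
\end{equation*}

Now \eqref{eq:balance} bounds the frequency of rounds above the strip by the last term of the claim. By Lemma~\ref{lem:explore}, rounds with $0<y\leq\max y_+$ contribute at most $K'\kappa X$. Rounds with $y\leq0$ contribute $X$.
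\end{proof}

\section{Results}

\subsection{A Universal Logit Bound}

\begin{theorem}[Logit Bound]
\label{thm:logit}
There are $\kappa_0,K>0$, depending only on $c$, with the following property. If $\beta\geq1$ and $\alpha\beta^2\leq\kappa_0$, then for every graph, every environment satisfying Assumption~\ref{ass:dom}, and every agent $i$, almost surely
\begin{equation*}
\limsup_{T\to\infty}\frac1T\sum_{t<T}x_i(t)\leq\frac{1+K\alpha\beta^2}{1+e^{\beta c}}.
\end{equation*}
\end{theorem}

\begin{proof}
Take $y_\pm=\pm y_1$ and $p=p_1$, so that $J=2h$. Lemma~\ref{lem:tie} verifies the hypothesis of Lemma~\ref{lem:barrier}, and $\eta\leq\kappa\leq\kappa_0$. If $\kappa_0\leq h$, then
\begin{equation*}
\eta^{-1}e^{\beta-2h/\eta}\leq\eta^{-1}e^{-h/\eta}\leq K\eta\leq K\kappa.
\end{equation*}
Thus $\av{x}\leq(1+K\kappa)X$, and Lemma~\ref{lem:explore} completes the proof.
\end{proof}

Constant rewards with $r_D=r_C+c$ give the frequency $1/(1+e^{\beta c})$, so the leading term is optimal. The proof does not use the learning rule of the other agents, and the bound therefore holds against arbitrary opponents.

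\subsection{The Sharp Threshold}

From now on, $\kappa>0$ is fixed, $\alpha=\kappa/\beta^2$, and $\beta\to\infty$. Asymptotic notation may depend on all fixed parameters. For $c<\ell<1-c$, define
\begin{equation}
I(\ell)=\int_0^\infty\log_+\frac{(1-e^{-p\ell})(1-e^{-p(1-\ell)})}{(e^{p(\ell-c)}-1)(e^{p(1-c-\ell)}-1)}\,\mathrm dp,
\label{eq:I}
\end{equation}
where $\log_+=\max\{\log,0\}$. This integral is finite. With $\sup\emptyset=-\infty$ and $\inf\emptyset=\infty$, set
\begin{align*}
\Gamma(\kappa)&=\max\Big\{0,\ \sup_{c<\ell<1-c}\Big(1-c-\ell-\frac{I(\ell)}{\kappa}\Big)\Big\},\\
\kappa^*(c)&=\inf_{c<\ell<1-2c}\frac{I(\ell)}{1-2c-\ell}.
\end{align*}

\begin{theorem}[Exact Exponent and Threshold]
\label{thm:sharp}
Fix any graph and any agent $i$. Let $F_\beta$ be the supremum, over environments satisfying Assumption~\ref{ass:dom}, of the expectation of $\limsup_T T^{-1}\sum_{t<T}x_i(t)$. If $\alpha=\kappa/\beta^2$, then
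\begin{equation*}
\lim_{\beta\to\infty}\frac1\beta\log F_\beta=\min\{0,\Gamma(\kappa)-c\}.
\end{equation*}
Moreover, $F_\beta\to0$ if $\kappa<\kappa^*(c)$, and $F_\beta\to1$ if $\kappa>\kappa^*(c)$. The threshold is positive, and it is finite exactly when $c<1/3$.
\end{theorem}

\begin{proof}
We use exponential barriers and a matching change of measure, as in large-deviation theory~\cite{fw}.

\emph{Step 1: The cost of a reversal.} For $p\geq0$ and $x=1/(1+e^{-y})$, let
\begin{equation*}
Z(y,\ell,p)=\max_{r\in\{0,1-c\}}\big[xe^{p(r-\ell)}+(1-x)e^{p(\ell-r-c)}\big],
\end{equation*}
and let $P(y,\ell)=\sup\{p:Z(y,\ell,p)\leq1\}$. The function $Z$ is strictly convex in $p$ and equals $1$ at $p=0$. For $p>0$, it follows that $P>p$ exactly when $Z<1$, and $P<p$ exactly when $Z>1$. Hence $P$ is continuous with values in $[0,\infty]$.

For $c<\ell<1-c$, the inequality $Z<1$ reads
\begin{equation*}
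\frac{e^{p(\ell-c)}-1}{1-e^{-p\ell}}<e^y<\frac{1-e^{-p(1-\ell)}}{e^{p(1-c-\ell)}-1}.
\end{equation*}
Integrating the length of this $y$-interval over $p$ gives
\begin{equation}
\int_{\mathbb R}P(y,\ell)\,\mathrm dy=I(\ell).
\label{eq:layer}
\end{equation}
For the other $\ell\in[0,1]$, at least one of the two constraints is void. The integral is then infinite, and we set $I(\ell)=\infty$.

\emph{Step 2: Upper bound.} Let $\mu(\ell)=(\ell-c)_+/\max\{\ell,c\}$, so that $\mu\leq1-c$. Differentiation at $p=0$ shows that $P>0$ exactly when $e^y>\mu(\ell)$ and $e^{-y}>\mu(1-\ell)$. For $0<\delta_0\leq c/2$, put
\begin{equation*}
y_-=\log(\mu(\ell)+\delta_0),\qquad y_+=-\log(\mu(1-\ell)+\delta_0).
\end{equation*}
As $\delta_0\downarrow0$, the continuous functions $\ell\mapsto\int_{y_-}^{y_+}\min\{P,1/\delta_0\}\,\mathrm dy$ increase to $I$.

Fix $\Gamma'>\Gamma(\kappa)$. Then $I(\ell)>\kappa(1-c-\ell-\Gamma')$ on $[0,1]$. By compactness, one of the approximating functions satisfies the same strict inequality. On its strip, choose a positive Lipschitz function $p<P$ uniformly close to $\min\{P,1/\delta_0\}$, and extend it. We obtain a barrier with
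\begin{equation*}
J(\ell)\geq\kappa(1-c-\ell-\Gamma'),\qquad \max_\Sigma Z(y,\ell,p(y,\ell))<1.
\end{equation*}

On the strip, $-\Delta\Phi/\eta=p\xi+O(1/\beta)$ and $q_C=q_D+O(1/\beta)$. Use $r_D\geq r_C+c$ and convexity in $r_C\in[0,1-c]$ to obtain $\E e^{-\Delta\Phi/\eta}\leq Z+o(1)$. Since $1/\eta=\beta/\kappa$, Lemmas~\ref{lem:explore} and~\ref{lem:barrier} give $\av{x}\leq e^{\beta(\Gamma'-c+o(1))}$ almost surely, uniformly over environments.

\emph{Step 3: An extremal environment.} Constant rewards attain the exponent $-c$. Now fix $\ell\in(c,1-c)$ and $0<\delta<\frac13\min\{\ell-c,1-c-\ell\}$, and put $y_2=-2\log\delta$. By \eqref{eq:layer}, there is a Lipschitz function $p(y)>P(y,\ell)$ on $[-y_2-2,y_2+1]$ whose integral is at most $I(\ell)+\delta$. On this interval, $Z(y,\ell,p(y))\geq1+2\delta_1$ for some $\delta_1>0$.

To \emph{offer} $r$ means to pay $r$ for $C$ and $r+c$ for $D$, whatever the neighbors do. The environment repeats the following cycle, which restarts upon completion or abortion.
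\begin{enumerate}
\item Offer $\ell$ until the agent has played each action $\lceil\alpha^{-1}\log\beta\rceil$ times. Then $q_C$ and $q_D$ are within $1/\beta$ of $\ell$ and $\ell+c$, respectively.
\item Offer $0$ until $y\geq-y_2$. Abort if $C$ is played.
\item Offer a maximizer in $Z(y,\ell,p(y))$ until $y\geq y_2$. Abort if $y<-y_2-1$, or after $K''/\eta$ rounds, where $K''$ is a large fixed constant.
\item Offer $1-c$ for $H=\lceil e^{\beta(1-c-\ell-2\delta)}\rceil$ rounds. Abort if $D$ is played.
\end{enumerate}

In stage 2, each play of $D$ raises $y$ by at least $\eta\delta$. The stage therefore lasts $O(\beta^2)$ rounds. Since $1-x\geq\exp(-e^y)$, it succeeds with probability at least
\begin{equation*}
\exp\Big(-\frac{e^{-y_2}}{1-e^{-\eta\delta}}\Big)\geq e^{-2\delta/\eta}.
\end{equation*}

In stage 3, both values stay within $O(1/\beta)$ of $\ell$, so $Z_t:=\E e^{p(y)\xi}\geq1+\delta_1$. Reweight each step by $e^{p(y)\xi}/Z_t$. By convexity of the logarithmic moment generating function, the new mean of $p(y)\xi$ is at least $\log Z_t$. The new mean of $\xi$ is thus bounded below by a positive constant independent of $K''$. The martingale part of $y$ has variance $O(\eta)$ over the stage. For large $K''$, Doob's inequality shows that the stage succeeds with probability at least $1/2$ under the new law.

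On a successful path, the density of the original law relative to the new one is
\begin{equation*}
\prod_t Z_te^{-p(y_t)\xi_t}\geq\exp\Big(-\frac{I(\ell)+\delta}{\eta}-O(1)\Big).
\end{equation*}
Indeed, there are $O(1/\eta)$ steps, and each $p(y_t)\xi_t$ differs by $O(\eta)$ from $\eta^{-1}\int_{y_t}^{y_{t+1}}p$.

In stage 4, each play of $C$ raises $y$ by at least $\eta\delta$ until $q_C\geq1-c-\delta$. Thereafter $y\geq\beta(1-c-\ell-\delta)-O(1)$. Since $x\geq\exp(-e^{-y})$, the stage succeeds with probability at least $e^{-2\delta/\eta-1}$.

Each cycle therefore contains, in conditional expectation, at least
\begin{equation*}
\exp\big(\beta[1-c-\ell-I(\ell)/\kappa-O(\delta)]\big)
\end{equation*}
plays of $C$. After the first completion of stage 1, we always have $q_C\geq\ell-O(1/\beta)$ and $q_D\leq\ell+c+O(1/\beta)$. Hence $x\geq e^{-\beta c-O(1)}$, and each later cycle contains at most $e^{\beta(c+o(1))}$ plays of $D$ in conditional expectation.

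For fixed $\beta$, cycle lengths have uniformly bounded conditional second moments. By the martingale strong law, the long-run ratio of plays of $C$ to plays of $D$ is almost surely at least the ratio of these two bounds. Optimizing over $\ell$ and letting $\delta\downarrow0$ proves the exponent. It also shows that $F_\beta\to1$ when $\Gamma(\kappa)>c$.

\emph{Step 4: The threshold.} The fraction in \eqref{eq:I} equals
\begin{equation*}
e^{-p(1-c)}\frac{\sinh(p\ell/2)}{\sinh(p(\ell-c)/2)}\cdot\frac{\sinh(p(1-\ell)/2)}{\sinh(p(1-c-\ell)/2)}.
\end{equation*}
Because $\sinh(s)/s$ is increasing, this is at least $e^{-p+c/\ell+c/(1-\ell)}\geq e^{4c-p}$. Thus $I\geq8c^2$ and $\kappa^*>0$. The interval defining $\kappa^*$ is nonempty exactly when $c<1/3$.

If $\kappa>\kappa^*$, then $\Gamma(\kappa)>c$ by definition. If $\kappa<\kappa^*$, then every $\ell\in(c,1-c)$ satisfies
\begin{equation*}
1-c-\ell-I(\ell)/\kappa\leq c-8c^2(1/\kappa-1/\kappa^*),
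\end{equation*}
so $\Gamma(\kappa)<c$.
\end{proof}

\subsection{Well-Mixed Populations}

One might try to convert a population by applying this cycle to one agent after another. In a well-mixed population this fails. Every attempt lowers the rewards of the agents already converted, which makes them retry defection and correct their outdated values.

\begin{theorem}[Capacity of a Well-Mixed Population]
\label{thm:mixed}
Fix $c$ and $\kappa$, let $\alpha=\kappa/\beta^2$, and put $\bar\kappa=\max\{\kappa,1\}$. There are $\nu,\beta_0>0$, depending only on $c$ and $\kappa$, with the following property. For $\beta\geq\beta_0$, every complete graph on $N$ agents, and every environment satisfying Assumption~\ref{ass:dom}, almost surely
\begin{equation*}
\limsup_{T\to\infty}\frac1T\sum_{t<T}\bar x(t)\leq\frac{K\bar\kappa}{N}+e^{-\nu\beta}.
\end{equation*}
The same bound holds within each complete component of a larger graph, with $N$ the size of that component.
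\end{theorem}

\begin{proof}
Put
\begin{equation*}
\delta=\frac{h}{18\bar\kappa},\qquad j=\Big\lceil\frac{10\bar\kappa}{h}\Big\rceil,\qquad W=\Big\lceil\frac{7}{\alpha\delta}\Big\rceil.
\end{equation*}
The claim is trivial for $N\leq K\bar\kappa$, so assume $1/N\leq\delta/2$ and $j/(N-1)\leq p_1/2$. Fix a set $\mathcal J$ of $j$ agents and a round $T\geq\lceil e^{3\beta}\rceil$. We show that, conditionally on the history before round $T-\lceil e^{3\beta}\rceil$,
\begin{equation}
\mathbb P\big(y_i(T)>0\text{ for all }i\in\mathcal J\big)\leq e^{-\beta}.
\label{eq:joint}
\end{equation}

\emph{Step 1: Typical paths.} With probability $1-e^{-\Omega(\beta^2)}$, every agent in $\mathcal J$ has the following two properties on $[T-\lceil e^{3\beta}\rceil,T]$.
\begin{enumerate}
\item[(a)] In any $2W+1$ consecutive rounds, it plays an action whose value is more than $\delta$ below the other at most $\delta/\alpha$ times.
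\item[(b)] If $y\geq-y_1$ throughout $[s,t]$, then $q_D(t)\geq q_D(s)-\delta$ and $\sum_{u=s}^t(1-x(u))\leq\beta^3$.
\end{enumerate}
For a given window, (a) fails with probability at most $2^{2W+1}e^{-\beta\delta^2/\alpha}=e^{-\Omega(\beta^3)}$. For (b), Lemma~\ref{lem:pot} shows that, for a small $\sigma=\sigma(c)>0$,
\begin{equation*}
\exp\Big(-\frac{\sigma}{\eta}\big(V^+(t)-V^+(s)\big)+\frac{\sigma c}{4}\sum_{u=s}^{t-1}(1-x(u))\Big)
\end{equation*}
is a supermartingale while $y\geq-y_1$. In that region $V^+=\beta q_D+O(1)$, so a violation of (b) makes this expression at least $e^{\Omega(\beta^2)}$. Markov's inequality and a union bound prove the assertion. We work on this typical event in Steps 2 and 3.

\emph{Step 2: A tie of one agent narrows the gap of another.} Let $g(t)$ be the payoff of $C$ against the empirical action distribution of the $N$ agents. Define $\bar g(0)=0$ and $\Delta\bar g=\alpha(g-\bar g)$. Every agent has $|r_C-g|\leq1/N\leq\delta/2$.

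Suppose that an agent in $\mathcal J$ has $|y(t)|\leq1$ and $q_D(t)=\ell'$, where $T-e^{2\beta}\leq t\leq T$. We first show that
\begin{equation}
\min_{t-W\leq s\leq t}\bar g(s)\leq\ell'+3\delta.
\label{eq:dip}
\end{equation}
Let $M$ and $m$ be its larger and smaller values, and let $Q=M+m-\bar g\in[-1,2]$. Then
\begin{equation*}
|\Delta Q|\leq2\alpha,\qquad \Delta Q\geq\alpha(\bar g-M-\delta/2).
\end{equation*}
By the choice of $W$, some round in $[t-W,t]$ has $M\geq\bar g-\delta$. Let $s$ be the last one. Then $Q\geq m(s)-\delta-2\alpha$ on $[s,t]$.

Let $u$ be the first round in $[s,t]$ with $M-m\leq\delta$. By (a), $|m(u)-m(s)|\leq\delta$. The bound on $Q(u)$ gives $M(u)\geq\bar g(u)-2\delta-2\alpha$, and hence $m(s)\geq\bar g(u)-4\delta-2\alpha$. The bound on $Q(t)$ now gives
\begin{equation*}
2\ell'+1/\beta\geq\bar g(t)+\bar g(u)-5\delta-4\alpha,
\end{equation*}
which proves \eqref{eq:dip}.

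Suppose also that a second agent in $\mathcal J$ has $y\geq-y_1$ on $[t_0,t]$, with $y(t_0)\leq0$ and $q_D(t_0)=\ell$, where $t_0\geq T-e^{2\beta}$. We claim that at some round in $[\max\{t_0,t-2W\},t]$ this agent has
\begin{equation}
q_C-q_D\leq(\ell'-\ell)_++7\delta.
\label{eq:gap}
\end{equation}
This is immediate unless $t_0<t-2W$ and $q_C-q_D>\delta$ throughout $[t-2W,t]$. In that case, (a) allows at most $\delta/\alpha$ plays of $D$ in the window. Moreover,
\begin{equation*}
\Delta(q_C-\bar g)\leq-\alpha(q_C-\bar g)+\alpha\delta/2+\alpha\ind{D\text{ is played}}.
\end{equation*}
Since $(1-\alpha)^W\leq\delta$, we get $q_C\leq\bar g+3\delta$ on $[t-W,t]$. Together with \eqref{eq:dip} and the bound $q_D\geq\ell-\delta$ from (b), this proves \eqref{eq:gap}.

\emph{Step 3: Counting the opportunities.} Suppose that all agents in $\mathcal J$ have $y>0$ at round $T$. For each, consider the maximal interval ending at $T$ on which $y\geq-y_1$. Since $1-x\geq e^{-\beta}/2$, (b) bounds its length by $e^{2\beta}$. At its first round, $y\leq-y_1+\eta$.

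Label the agents so that these first rounds satisfy $t_1\leq\dots\leq t_j$. Let $\ell_r$ be the value $q_D(t_r)$ of agent $r$, rounded down to a multiple of $\delta$. For $r\geq2$, let $r^*$ be the first index maximizing $\ell_1,\dots,\ell_{r-1}$, and set
\begin{equation*}
\gamma_r=(\ell_r-\ell_{r^*})_++8\delta.
\end{equation*}
The positive parts are increments of a running maximum, so $\sum_{r\geq2}\gamma_r\leq1+8j\delta$.

Call $t\geq t_{r^*}$ an \emph{opportunity} for agent $r$ if agent $r^*$ has $y\leq\beta\gamma_r$ at some round in $[\max\{t_{r^*},t-2W\},t]$. By \eqref{eq:gap}, $t_r$ is an opportunity. By (b), the number of opportunities up to $T$ is at most
\begin{equation*}
2(2W+1)\beta^3e^{\beta\gamma_r}\leq e^{\beta(\gamma_r+\delta)}.
\end{equation*}
Record the labeling, the rounded levels, $t_1$, and the rank of each later $t_r$ among its opportunities. There are $O(e^{\beta(3+9j\delta)})$ possible records. Each fixed record recursively defines $t_1,\dots,t_j$ as stopping times.

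\emph{Step 4: The probability of a record.} Call agent $r$ active from its stopping time until it leaves $[-y_1,0]$. In a given round, condition on all actions outside $\mathcal J$. Replace each active agent's rewards by those it would receive if all other members of $\mathcal J$ defected. The resulting increments are independent and satisfy Lemma~\ref{lem:tie}. They differ from the true $\xi$ by at most $j/(N-1)\leq p_1/2$.

Since $(1-p_1^2)e^{p_1^2/2}\leq1$, the running product of $e^{p_1\xi}$ over active agents is a supermartingale. On the event described by the record, all $j$ agents climb from at most $-y_1+\eta$ to above $0$. This has probability $O(e^{-jh/\eta})$. Summing over records gives
\begin{equation*}
O\big(e^{\beta(3+9j\delta-jh/\kappa)}\big)=O(e^{-2\beta}),
\end{equation*}
which proves \eqref{eq:joint}.

\emph{Step 5: Averaging.} Apply the martingale strong law along each residue class modulo $\lceil e^{3\beta}\rceil$. It shows that the event in \eqref{eq:joint} has frequency at most $e^{-\beta}$. Let $L$ be the number of agents with $y>0$. Summing over $\mathcal J$ gives $\av{(L-j)_+^j}\leq N^je^{-\beta}$. By Jensen's inequality, $\av{L}\leq j+Ne^{-\beta/j}$. By Lemma~\ref{lem:explore}, the other agents contribute at most $e^{-\beta c+O(1)}$ to $\av{\bar x}$.
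\end{proof}

\subsection{Sparse Networks}

On a sparse graph, cooperating neighbors can keep each other's rewards high while the rest of the population is poorly rewarded. The environment then does not need to observe the agents.

Fix $\phi\in(0,1]$ and put $v=\phi/10$. A round is \emph{eligible} if no drought began in the preceding $\lceil5/\alpha\rceil$ rounds. In each eligible round, independently of the past, a drought begins with probability $\rho=e^{-3v\beta/2}$. It lasts $\lfloor1/(2\alpha)\rfloor$ rounds. A \emph{$\phi$-drought environment} is one with the following payoffs.
\begin{enumerate}
\item During a drought, all payoffs lie in $[0,0.02v]$.
\item In all other rounds, called normal, payoffs against a defector lie in $[v,1.02v]$, and payoffs against a cooperator lie in $[0.9,1]$.
\end{enumerate}
Within these ranges, the payoffs may be constant or may depend on the resource. The ranges are compatible with Assumption~\ref{ass:dom} when $c\leq\phi/500$.

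\begin{theorem}[Cooperation under Rare Shocks]
\label{thm:sparse}
Let $S$ be a nonempty set of agents in any graph, each having at least a fraction $\phi$ of its neighbors in $S$. Let $Y(t)$ be the largest fraction of cooperating neighbors among the members of $S$. Suppose that $\alpha=\kappa/\beta^2$, $\kappa\geq10^5|S|/\phi^2$, and $\beta\geq\beta_0(\phi,\kappa)$. Then, in every $\phi$-drought environment and from all initial values, almost surely
\begin{equation*}
\liminf_{T\to\infty}\frac1T\sum_{t<T}Y(t)\geq\frac{\phi}{2500}.
\end{equation*}
\end{theorem}

\begin{proof}
Call a round \emph{low} if all values in $S$ are at most $1.04v$. Call it \emph{ready} if, in addition, every member has $q_C\geq0.98v$. We show that low rounds are rare, and then that this forces cooperation.

\emph{Step 1: The effect of a drought.} Suppose that a drought begins in a ready round. Each member starts with $y\geq-0.06v\beta$. During the drought its values remain at most $1.04v$, and $q_C\geq0.49v$. When $y\leq-4$, we therefore have
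\begin{equation*}
\E\xi\geq-0.02(1.04v)+0.98(0.47v)\geq0.4v.
\end{equation*}
By Azuma's inequality and a union bound, with probability $1-o(1)$, every stretch of $s$ drought rounds spent in $\{y\leq-4\}$ raises $y$ by at least $0.2v\eta s-1/2$. Over the entire drought this would be $0.1v\beta-O(1)$. Thus each member exceeds $-4$ at some time and ends the drought with $y\geq-5$.

Suppose next that all members cooperate. Their rewards in normal rounds are at least $0.9\phi=9v$. Each $q_C$ then rises by at least $\alpha v$ per round until it exceeds $8v$. This happens before the next drought, since at least $4/\alpha$ normal rounds intervene. A later drought at most halves $q_C$, which again recovers before the following one. Meanwhile $q_D\leq1.04v$.

After $s$ rounds of joint cooperation, each member therefore has
\begin{equation*}
y\geq\min\{-5+\eta vs,\ 2.9v\beta\}.
\end{equation*}
Put $H=\lceil e^{5v\beta/2}\rceil$. Given that a drought begins in a ready round, all members cooperate for the $H$ rounds after it with probability at least
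\begin{equation*}
\frac12\exp\Big(-|S|\Big(\frac{2e^5}{\eta v}+1\Big)\Big)\geq e^{-v\beta/2}.
\end{equation*}

\emph{Step 2: Low rounds are rare.} Two such successful droughts begin at least $H$ rounds apart, because the intervening rounds are ineligible or not low. By the martingale strong law along residue classes, ready eligible rounds have frequency at most $e^{v\beta/2}/(\rho H)\leq e^{-v\beta/2}$. Ineligible rounds and drought rounds have frequency $O(\rho/\alpha)=o(1)$.

In a normal round that is low but not ready, some member with $q_C<0.98v$ cooperates with probability at least $e^{-1.04v\beta}/2$. Between consecutive droughts, each member can do so at most $\lceil4/\alpha\rceil$ times, since its rewards are at least $v$ and $e^{-4}<0.02$. These rounds thus have frequency $O(\rho e^{1.04v\beta}/\alpha)=o(1)$. Altogether, low rounds have frequency $o(1)$.

\emph{Step 3: High values require cooperation.} For $i\in S$, let $E_i=\sum_a(q_i(a)-1.02v)_+$. Every reward of $i$ is at most $1.02v+Y$. Its higher-valued action accounts for at least half of $E_i$ and is played with probability at least $1/2$. Hence
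\begin{equation*}
\Delta E_i\leq-\alpha E_i/4+\alpha Y+\alpha\zeta_i,
\end{equation*}
where the $\zeta_i$ are martingale differences bounded by $1$.

Starting from zero, define $\hat Y$ and $\chi_i$ by
\begin{equation*}
\Delta\hat Y=\alpha(Y-\hat Y/4),\qquad \Delta\chi_i=\alpha(\zeta_i-\chi_i/4).
\end{equation*}
Then $E_i\leq\hat Y+|\chi_i|+2(1-\alpha/4)^t$. Averaging the increments of $\hat Y$ and $\chi_i^2$ gives $\av{\hat Y}=4\av{Y}$ and $\av{\chi_i^2}\leq4\alpha$. Outside low rounds, $\max_iE_i>0.02v$. Therefore
\begin{equation*}
0.02v-o(1)\leq\av{\max_iE_i}\leq4\av{Y}+2|S|\sqrt\alpha,
\end{equation*}
and $\av{Y}\geq\phi/2000-o(1)$.
\end{proof}

For populations divided into groups, Theorems~\ref{thm:mixed} and~\ref{thm:sparse} match up to constants. They identify a critical degree of order $\alpha\beta^2$, independent of the number of groups.

\begin{corollary}[Critical Degree]
Let the graph be a disjoint union of complete graphs of degree $k$. Fix $c\leq1/500$ and $\kappa\geq1$, and let $\alpha=\kappa/\beta^2$ with $\beta$ sufficiently large. Every environment satisfying Assumption~\ref{ass:dom} almost surely gives $\av{\bar x}\leq K\kappa/k+e^{-\nu\beta}$. If $k+1\leq10^{-5}\kappa$, every $1$-drought environment almost surely gives $\av{\bar x}\geq1/5000$.
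\end{corollary}

\begin{proof}
Apply both theorems to each component. Within a component, $Y$ is at most twice the fraction of cooperators.
\end{proof}

\begin{corollary}[Opposite Fates of the Resource]
\label{cor:fate}
Fix $k\geq1$, $c\leq1/(500k)$, $\kappa\geq2\cdot10^5k^2$, $\theta=10^4k$, and $\epsilon\geq4\theta^2$. Let $\alpha=\kappa/\beta^2$ with $\beta$ sufficiently large. Let the resource follow \eqref{eq:resource} with $0<n(0)<1$, and let the payoffs come from a $(1/k)$-drought environment satisfying Assumption~\ref{ass:dom}. From all initial values, almost surely $n(t)\to1$ on every $k$-regular graph, whereas $n(t)\to0$ on every sufficiently large complete graph.
\end{corollary}

\begin{proof}
Since $|f|\leq\theta$, the resource stays in $(0,1)$, and
\begin{equation*}
\Delta\log\frac{n}{1-n}=\log\Big(1+\frac{(1-n)f}{\epsilon}\Big)-\log\Big(1-\frac{nf}{\epsilon}\Big).
\end{equation*}
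This differs from $f/\epsilon$ by at most $\theta^2/\epsilon^2\leq1/(4\epsilon)$.

On a $k$-regular graph, apply Theorem~\ref{thm:sparse} to the two endpoints of each edge. Bounding the maximum by the sum and averaging over edges gives $\av{\bar x}\geq1/(5000k)$. Hence $\av{f}\geq1$. On a large complete graph, Theorem~\ref{thm:mixed} gives $\av{f}\leq-1/2$. The log-odds of $n$ therefore tend to $+\infty$ and $-\infty$, respectively.
\end{proof}

A mean-field system from which the graph cancels makes one prediction for these two cases. No such system can therefore give the correct long-run outcome for all time-varying payoffs.

\section{Conclusion}

For stateless softmax $Q$-learners facing strictly dominant defection, the power of a changing environment is governed by $\alpha\beta^2$. When this product is small, the logit frequency is essentially an upper bound on every graph and in every environment. At large $\beta$ and above an explicit threshold, an adaptive environment can make a chosen agent cooperate almost always, provided that the dominance margin is below one third of the payoff range. The effect reaches only a limited number of agents in a well-mixed population. For small margins and large $\alpha\beta^2$, it reaches a positive fraction on sparse regular graphs.

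These results have limits. The constants in Theorems~\ref{thm:logit}, \ref{thm:mixed}, and~\ref{thm:sparse} are not optimized, and they are not meant to describe the moderate parameters simulated in~\cite{whl}. The environments that induce cooperation use the history or external shocks, and we have not shown that a payoff map affine in the resource attains $\kappa^*(c)$. It also remains open whether Theorem~\ref{thm:mixed} extends from complete graphs to expanders of large degree.

\begin{thebibliography}{99}

\bibitem{watkins} C.~J.~C.~H. Watkins and P.~Dayan, ``Q-learning,'' \emph{Machine Learning}, vol.~8, pp.~279--292, 1992.

\bibitem{dm} J.~Denrell and J.~G. March, ``Adaptation as information restriction: The hot stove effect,'' \emph{Organization Science}, vol.~12, pp.~523--538, 2001.

\bibitem{denrell} J.~Denrell, ``Adaptive learning and risk taking,'' \emph{Psychological Review}, vol.~114, pp.~177--187, 2007.

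\bibitem{weitz} J.~S. Weitz, C.~Eksin, K.~Paarporn, S.~P. Brown, and W.~C. Ratcliff, ``An oscillating tragedy of the commons in replicator dynamics with game-environment feedback,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~113, pp.~E7518--E7525, 2016.

\bibitem{tilman} A.~R. Tilman, J.~B. Plotkin, and E.~Ak\c{c}ay, ``Evolutionary games with environmental feedbacks,'' \emph{Nature Communications}, vol.~11, art.~915, 2020.

\bibitem{hs} J.~Hofbauer and W.~H. Sandholm, ``Survival of dominated strategies under evolutionary dynamics,'' \emph{Theoretical Economics}, vol.~6, pp.~341--377, 2011.

\bibitem{lc} D.~S. Leslie and E.~J. Collins, ``Individual Q-learning in normal form games,'' \emph{SIAM J. Control Optim.}, vol.~44, pp.~495--514, 2005.

\bibitem{kt} M.~Kaisers and K.~Tuyls, ``Frequency adjusted multi-agent Q-learning,'' in \emph{Proc. AAMAS}, 2010, pp.~309--315.

\bibitem{nz} N.~Nisan and E.~Zerah, ``Domination-avoiding learning agents cannot collude,'' arXiv:2606.01275, 2026.

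\bibitem{wk} L.~Waltman and U.~Kaymak, ``Q-learning agents in a Cournot oligopoly model,'' \emph{J. Economic Dynamics and Control}, vol.~32, pp.~3275--3293, 2008.

\bibitem{dolgopolov} A.~Dolgopolov, ``Reinforcement learning in a prisoner's dilemma,'' \emph{Games and Economic Behavior}, vol.~144, pp.~84--103, 2024.

\bibitem{bm} M.~Banchio and G.~Mantegazza, ``Artificial intelligence and spontaneous collusion,'' arXiv:2202.05946, 2022.

\bibitem{goll} D.~Goll, J.~Heitzig, and W.~Barfuss, ``Deterministic model of incremental multi-agent Boltzmann Q-learning: Transient cooperation, metastability, and oscillations,'' arXiv:2501.00160, 2025.

\bibitem{zhang} X.~Zhang, Y.~Ma, A.~Singla, and X.~Zhu, ``Adaptive reward-poisoning attacks against reinforcement learning,'' in \emph{Proc. ICML}, 2020.

\bibitem{hu19} S.~Hu, C.-W. Leung, and H.-F. Leung, ``Modelling the dynamics of multiagent Q-learning in repeated symmetric games: A mean field theoretic approach,'' in \emph{Proc. NeurIPS}, 2019.

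\bibitem{hu22} S.~Hu, C.-W. Leung, H.-F. Leung, and H.~Soh, ``The dynamics of Q-learning in population games: A physics-inspired continuity equation model,'' in \emph{Proc. AAMAS}, 2022.

\bibitem{chu} C.~Chu \emph{et al.}, ``A formal model for multiagent Q-learning dynamics on regular graphs,'' in \emph{Proc. IJCAI}, 2022.

\bibitem{whl} L.~Wang, S.~Hua, and L.~Liu, ``An evolutionary computation framework for multi-agent Q-learning with mean-field environmental feedback,'' arXiv:2609.13253, 2026.

\bibitem{ohtsuki} H.~Ohtsuki, C.~Hauert, E.~Lieberman, and M.~A. Nowak, ``A simple rule for the evolution of cooperation on graphs and social networks,'' \emph{Nature}, vol.~441, pp.~502--505, 2006.

\bibitem{fw} M.~I. Freidlin and A.~D. Wentzell, \emph{Random Perturbations of Dynamical Systems}, 3rd~ed. Springer, 2012.

\end{thebibliography}

\end{document}
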